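# Choosing Resets for Deterministic Multi-Clock Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner of deterministic timed automata (DTA) that knows the number of clocks but not the resets has to guess the resets, and correct guesses can lead to automata of very different sizes. We ask whether the best guess can be found, and show that it cannot. For every $k\ge 2$, the least number of locations of a $k$-clock DTA for a given timed language is uncomputable. It cannot even be approximated within a factor $1+\varepsilon$, for an absolute constant $\varepsilon>0$. This holds with or without diagonal guards, and even if the language is given by a deterministic real-time automaton. For one clock, the minimum is computable. With diagonal guards, it is also computable when the resets are prescribed or the number of clocks is unrestricted.

## 1 Introduction

In active automata learning, a learner reconstructs an unknown language by questioning a teacher. Angluin's $L^*$ algorithm [3] does this for regular languages, and by the Myhill–Nerode theorem its output has the fewest possible states. This matters because a learned model is meant to be read and analysed.

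For timed automata [1], the language does not say when the clocks should be reset. Waga's learner [16] uses as many clocks as it needs. Teng, Zhang and An [14] instead keep the number of clocks of the target. They learn a *reset-clocked language*, whose words record the resets along a run. A *powerful teacher* reveals the resets. With a *normal teacher*, the learner guesses them and stops at the first guess that yields a correct automaton. A main argument for this approach is the size of its output: on one benchmark it gives 8 locations, against 25 for [16].

Different correct guesses, however, need different numbers of locations. In this paper, we ask whether a learner with a fixed number of clocks can choose the resets optimally, or nearly so. The answer is negative from two clocks on, whatever the teacher and however much time is allowed.

The proof views the resets as a way of routing information. A DTA with $n$ locations can keep at most $n$ incompatible behaviours on one diagonal line of the clock space, and its resets select the line that receives each behaviour. We design a language that nearly fills every integer line. The remaining room on two coordinate axes can store one letter per integer point. After a long delay, the automaton must send certain behaviours to one axis or the other, and this compares letters that are arbitrarily far apart. These comparisons check a computation of a Turing machine.

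We obtain the following results.

- For every $k\ge2$, minimizing the locations of a $k$-clock DTA is impossible, even approximately (Theorem 4.1). This is the main result.
- With diagonal guards, a smallest DTA for a given reset-clocked language is computable (Theorem 3.3). In that model, the whole difficulty is therefore the choice of resets.
- The minimum is computable for one clock (Theorem 5.1) and, with diagonal guards, for an unrestricted number of clocks (Theorem 5.2).

*Structure.* Section 2 fixes notation. Sections 3 and 4 treat prescribed and free resets, and Section 5 treats the two extreme numbers of clocks. Section 6 discusses related work and Section 7 concludes. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Timed automata

A *timed word* is a sequence $(\sigma_1,t_1)\cdots(\sigma_n,t_n)$ of letters $\sigma_i$ and delays $t_i\in\mathbb R_{\ge0}$. A *valuation* of the clocks $x_1,\dots,x_k$ is a vector $v\in\mathbb R_{\ge0}^k$. We write $v+t$ for the result of adding $t$ to all entries, $v[R]$ for the result of setting the entries in $R$ to zero, and $e_i$ for the $i$-th unit vector.

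A *$k$-DTA* has finitely many locations, one initial and some accepting, and finitely many transitions $(l,\sigma,\phi,R,l')$. The guard $\phi$ is a conjunction of atoms $x_i\sim c$, where $c\in\mathbb N$ and ${\sim}\in\{<,\le,=,\ge,>\}$. Distinct transitions with the same source and letter have disjoint guards. A *diagonal* $k$-DTA may also use atoms $x_i-x_j\sim c$. The hypotheses of [14] are of this kind, since their guards may be clock regions. A *real-time automaton* is a 1-DTA that resets its clock on every transition.

From a state $(l,v)$, the event $(\sigma,t)$ takes the $\sigma$-transition whose guard holds at $v+t$, if there is one, and leads to $(l',(v+t)[R])$. The initial valuation is $0$. We do not require completeness, which would cost at most one more location.

Let $\mathcal L(l,v)$ be the set of timed words accepted from $(l,v)$. Let $\mathcal L_r(l,v)$ be the same set with each event annotated by its reset set. The *reset-clocked language* of [14] is obtained from $\mathcal L_r$ of the initial state by writing valuations in place of delays. Each determines the other, so we work with $\mathcal L_r$.

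Let $\mu_k(\mathcal L)$ be the least number of locations of a $k$-DTA recognizing $\mathcal L$. Let $\mu_k^\Delta(\mathcal L)\le\mu_k(\mathcal L)$ be the corresponding number for diagonal $k$-DTA.

**Example 2.1.** Let $\mathcal L=\{(a,1)^j:0\le j\le N\}$. A 2-DTA that always resets both clocks needs $N+1$ locations. If only $x_2$ is reset, one location suffices, with a loop guarded by $x_2=1\wedge x_1\le N$.

### 2.2 Lines, bands and regions

A *line* is a set $\{u+t:t\ge0\}$, where $u$ has a zero entry. Every valuation lies on exactly one line. Fix $M\in\mathbb N$ and consider the atoms with constants at most $M$. Two valuations lie in the same

- *$M$-box* if they satisfy the same atoms $x_i\sim c$;
- *$M$-band* if they satisfy the same atoms $x_i-x_j\sim c$;
- *$M$-region* if they lie in the same box and the same band.

**Lemma 2.2.**

1. *The region of $v[R]$ depends only on $R$ and the region $\rho$ of $v$. We denote it by $\rho[R]$.*
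2. *All lines of a band pass through the same regions in the same order. We denote this order by $\le$.*
3. *Let $l,l'$ be locations of diagonal $k$-DTA with constants at most $M$. Whether $\mathcal L_r(l,v)$ is empty, and whether $\mathcal L_r(l,v)=\mathcal L_r(l',v)$, depend only on the region of $v$. If the equality holds in $\rho$, it holds in every $\rho'\ge\rho$.*

We use two known facts.

- **(F1)** The region construction decides reachability for timed automata, and hence equivalence of DTA, with computable counterexamples [1].
- **(F2)** The reachable states of a timed automaton are effectively first-order definable in $(\mathbb R,\mathbb Z,+,<)$ [6], and the theory of this structure is decidable [17].

Both extend to diagonal guards, which can be removed without changing clock values by storing their truth values in the location [4].

## 3 Minimizing DTA with prescribed resets

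Let $\mathcal A$ be a diagonal $k$-DTA with nonempty language and constants at most $K$. Fix $M\ge K$. A pair $(l,\rho)$ of a location and an $M$-region is *useful* if some run from the initial state ends in a state $(l,v)$ with $v\in\rho$ and $\mathcal L(l,v)\ne\emptyset$.

**Definition 3.1 (Covering).** A useful pair $(l,\rho)$ *covers* a useful pair $(l',\rho')$ if $\rho\le\rho'$ and $\mathcal L_r(l,v)=\mathcal L_r(l',v)$ for $v\in\rho'$.

By Lemma 2.2, covering is a preorder. Group its maximal elements into classes of pairs that cover each other. For a band $\beta$, let $n_\beta^+$ and $n_\beta^-$ count the classes in $\beta$ whose locations are accepting and non-accepting, respectively.

**Lemma 3.2.** *The least number of locations of a diagonal $k$-DTA with constants at most $M$ and the same reset-clocked language as $\mathcal A$ is*
$$N_M=\max_\beta n_\beta^++\max_\beta n_\beta^-.$$

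Larger constants can decrease $N_M$. But the formula is uniform in $M$, which lets us remove the bound.

**Theorem 3.3.** *Given $\mathcal A$, one can compute a diagonal $k$-DTA with the same reset-clocked language and the fewest possible locations.*

## 4 Minimizing DTA with free resets

We now require only that the timed language be preserved.

**Theorem 4.1.** *There are an integer $s\ge 2$ and an undecidable set $\mathit{Halt}\subseteq\mathbb N$ with the following property. Given $k\ge2$, $m\ge2$ and $r\ge1$, one can construct a real-time automaton whose language $\mathcal L$ satisfies*
$$m\in\mathit{Halt}\ \Longrightarrow\ \mu_k(\mathcal L)\le(4s-1)r+s^2/4+4,$$
$$m\notin\mathit{Halt}\ \Longrightarrow\ \mu^\Delta_k(\mathcal L)\ge4sr.$$
*For fixed $k$ and $r$, these automata differ only in the value of one constant.*

Fix $r>s^2/4+4$ and put $n=4sr-1$. Then both "$\mu_k(\mathcal L)\le n$" and "$\mu_k^\Delta(\mathcal L)\le n$" are undecidable, for this fixed $n$ and a fixed alphabet.

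### 4.1 A sequence problem

**Definition 4.2 (Sequence system).** A *sequence system* consists of a finite set $\Gamma$, letters ${\vdash},\diamond\in\Gamma$, a set $J\subseteq\Gamma$, and relations $H,V\subseteq\Gamma^2$, where $V$ is reflexive and $(\diamond,\diamond)\notin H$. An *$m$-solution* is an eventually constant sequence $g(1),g(2),\dots$ over $\Gamma$ such that

- **(S1)** $g(1)={\vdash}$ and $g(m)\in J$;
- **(S2)** $(g(t-1),g(t))\in H$ for all $t\ge2$;
- **(S3)** $(g(t),g(t+d))\in V$ for all $t,d\ge2$ with $g(d)=\diamond$.

**Lemma 4.3.** *There is a sequence system for which the set $\mathit{Halt}$ of those $m\ge2$ that have an $m$-solution is undecidable.*

We fix this system and put $s=2|\Gamma|$.

### 4.2 Weighted graphs

**Definition 4.4 (Weighted graph).** A *weighted graph* $G$ has finitely many nodes $q$ with integer weights $w(q)\ge1$, and an initial node of weight 1. Each edge has a set of permitted delays, either $\{c\}$ with $c\in\mathbb N$ or $[2,\infty)$.

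The real-time automaton $\mathcal A(G)$ has locations $(q,j)$ for $0\le j<w(q)$, all accepting. It starts at the location of the initial node. It has two kinds of transitions:

- a *cycle transition* of delay $0$ from each $(q,j)$ to $(q,j+1\bmod w(q))$;
- for each edge from $q$ to $q'$, a transition from $(q,0)$ to $(q',0)$ with the delays of that edge.

Every transition has its own letter.

Let $\mathcal B$ be a diagonal $k$-DTA equivalent to $\mathcal A(G)$. We say that $q$ is *held at* $v\in\mathbb N^k$ if, for every $j<w(q)$, some word leads $\mathcal A(G)$ to $(q,j)$ and leads $\mathcal B$ to a state with valuation $v$. In particular, the initial node is held at $0$.

**Lemma 4.5.** *Suppose that $\mathcal B$ has $n$ locations and constants at most $M$.*

1. *If $q$ is held at $v$ and an edge from $q$ to $q'$ permits the integer delay $t$, then $q'$ is held at $(v+t)[R]$ for some $R$.*
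2. *For each line, the sum of $w(q)$ over all pairs $(q,v)$ such that $v$ is on the line and $q$ is held at $v$ is at most $n$.*
3. *For each $i$, the nodes held at $te_i$ for some $t>M$ have total weight at most $n$.*

### 4.3 Construction of the target

A *base* is a vector in $\mathbb N^k$ with a zero entry. Its *children* are the $2^k-1$ bases $(v+1)[R]$ with $R\ne\emptyset$. Let $\mathrm{cap}(v)$ be $v$ with every entry above 2 replaced by 2. A *type* is a base with entries at most 2.

The graph $G$ has the following *heavy* nodes.

| Node | Weight |
|---|---|
| $\mathsf{pos}_0$ | $(4s-1)r$ |
| $\mathsf{pos}_{e_1}$ and $\mathsf{pos}_{e_2}$ | $2sr$ |
| $\mathsf{pos}_\tau$, for every other type $\tau$ | $3sr$ |
| $\mathsf{anchor}$ | $sr$ |
| the $s$ *leaves* $\mathsf{leaf}_{i,a}$, for $i\in\{1,2\}$ and $a\in\Gamma$ | $r$ |

Each $\mathsf{pos}_\tau$ has an edge of delay 1 to $\mathsf{pos}_{\mathrm{cap}(u)}$ for every child $u$ of $\tau$. For $i\in\{1,2\}$, there are edges of delay 0 from $\mathsf{pos}_{e_i}$ to $\mathsf{anchor}$, and from $\mathsf{pos}_{2e_i}$ to every $\mathsf{leaf}_{3-i,a}$.

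There are also $s^2/4+4$ *light* nodes, each of weight 1. They are $\mathsf{test}_{a,b}$ for $a,b\in\Gamma$, the nodes $\mathsf{mark}$, $\mathsf{eq}$ and $\mathsf{ver}$, and the initial node $\mathsf{init}$. Their edges are as follows.

| Source | Delay | Targets |
|---|---|---|
| $\mathsf{init}$ | $0$ | $\mathsf{pos}_0$ |
| $\mathsf{init}$ | $1$ | $\mathsf{eq}$ |
| $\mathsf{init}$ | $2$ | $\mathsf{test}_{a,b}$ with $b\ne{\vdash}$ |
| $\mathsf{init}$ | $m+1$ | $\mathsf{test}_{a,b}$ with $b\notin J$ |
| $\mathsf{init}$ | $\ge2$ | $\mathsf{mark}$, and $\mathsf{test}_{a,b}$ with $(b,a)\notin H$ |
| $\mathsf{eq}$ | $\ge2$ | $\mathsf{test}_{a,b}$ with $a\ne b$ |
| $\mathsf{ver}$ | $\ge2$ | $\mathsf{test}_{a,b}$ with $(a,b)\notin V$ |
| $\mathsf{eq}$, $\mathsf{ver}$ | $1$ | $\mathsf{pos}_{2e_2}$, and $\mathsf{pos}_{e_i}$ for $i\ne2$ |
| $\mathsf{test}_{a,b}$ | $0$ | $\mathsf{leaf}_{1,a}$ and $\mathsf{leaf}_{2,b}$ |
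| $\mathsf{mark}$ | $0$ | $\mathsf{leaf}_{1,\diamond}$ |
| $\mathsf{mark}$ | $1$ | $\mathsf{ver}$ |
| $\mathsf{test}_{a,b}$, $\mathsf{mark}$ | $1$ | $\mathsf{anchor}$, and $\mathsf{pos}_{e_i}$ for $i\ge3$ |

The automaton of Theorem 4.1 is $\mathcal A(G)$.

### 4.4 Correctness

The $\mathsf{pos}$ nodes are so heavy, and branch so widely, that a small automaton has essentially one way to place them.

**Lemma 4.6.** *Let $\mathcal B$ be a diagonal $k$-DTA equivalent to $\mathcal A(G)$ with fewer than $4sr$ locations. After a renaming of its clocks, $\mathsf{pos}_\tau$ is held exactly at the bases $v$ with $\mathrm{cap}(v)=\tau$.*

At a point $te_i$ with $i\le 2$ and $t\ge2$, there is then no room for all the leaves. A missing leaf names a letter, and the $\mathsf{test}$ nodes force these letters to form a solution.

**Lemma 4.7.** *If such a $\mathcal B$ exists, then there is an $m$-solution.*

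**Lemma 4.8.** *If there is an $m$-solution, then some $k$-DTA without diagonal guards and with $(4s-1)r+s^2/4+4$ locations is equivalent to $\mathcal A(G)$.*

Theorem 4.1 follows from Lemmas 4.3, 4.7 and 4.8.

### 4.5 Consequences for learning

Fix $k\ge2$, $1\le\alpha<4s/(4s-1)$ and $\alpha'\ge0$. Call a diagonal $k$-DTA for $\mathcal L$ *near-optimal* if it has at most $\alpha\,\mu_k(\mathcal L)+\alpha'$ locations.

**Corollary 4.9.** *No algorithm, given a $k$-DTA for $\mathcal L$, always computes any one of the following:*

1. *a near-optimal automaton for $\mathcal L$;*
2. *a diagonal $k$-DTA, of whatever size, with the reset-clocked language of a near-optimal automaton for $\mathcal L$;*
3. *a bound on the constants of some near-optimal automaton for $\mathcal L$.*

*In particular, no learning algorithm always returns a near-optimal automaton, even with the powerful teacher of [14].*

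## 5 Minimizing DTA with one clock or unrestricted clocks

With one clock, large constants do not help.

**Theorem 5.1.** *Let $\mathcal L$ be recognized by a 1-DTA with constants at most $K$, and let $n=\mu_1(\mathcal L)$. Then $\mathcal L$ is recognized by a 1-DTA with $n$ locations and constants at most $n(K+1)$. Hence $\mu_1$ is computable.*

With unrestricted clocks and diagonal guards, the clocks can store any information that changes boundedly often at one moment. Let $\mathcal L\ne\emptyset$ be recognized by a diagonal DTA. Its *zero-time graph* has the nonempty residuals $\omega^{-1}\mathcal L$ as vertices, with edges $X\to(\sigma,0)^{-1}X$. A *cluster* is either a strongly connected component of this graph or the set of vertices reachable from $\mathcal L$. Let $n^+$ and $n^-$ be the largest numbers of residuals in one cluster that do and do not contain the empty word, respectively.

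**Theorem 5.2.** *We have $\min_k\mu_k^\Delta(\mathcal L)=n^++n^-$, and this number is computable.*

Thus, for one-clock targets, the sequence $\mu_1^\Delta\ge\mu_2^\Delta\ge\cdots$ has a computable first term and a computable limit, while no other term is computable.

## 6 Related work

**Learning small timed models.** Resets are guessed in [2] for one clock, in [11] for event-recording automata with unobservable resets, and in [14] for general DTA. Majumdar, Mukherjee and Raskin [12] learn event-recording automata with the fewest states for a given bound on the constants. In that model the letters prescribe the resets. They note that [14] and [16] do not achieve minimality, and Corollary 4.9 shows that no method can in the setting of [14]. Doveri, Ganty and Srivathsan [7] give a canonical reset function for one clock. Their canonical automaton is minimal among a subclass called strict acceptors, whereas Theorem 5.1 minimizes over all 1-DTA.

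**Minimization.** Tripakis [15] and Finkel [9] prove undecidability results for minimizing clocks of nondeterministic timed automata. These rest on the undecidability of universality, which is decidable for DTA. Clocks can be minimized up to timed bisimilarity [10]. It is also decidable whether a nondeterministic one-clock automaton has an equivalent $k$-DTA, with no bound on locations [5]. Theorem 4.1 shows that bounding the locations makes this question undecidable, even for deterministic inputs.

**Techniques.** The covering relation of Section 3 follows the minimization of incompletely specified machines [13]. Lemma 4.3 is the usual computation tableau written in one dimension. The undecidability of universal additive constraints on an unknown sequence goes back to Downey [8].

## 7 Conclusion and Future work

With a fixed number $k\ge2$ of clocks, the resets that give the fewest locations cannot be computed, even approximately. With diagonal guards, the problem becomes solvable if the resets are prescribed, if there is only one clock, or if the bound on clocks is dropped. Theorems 3.3 and 5.2 are proved for diagonal guards only.

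Our inapproximability factor depends on a universal Turing machine and is very close to 1. We do not know whether $\mu_k$ can be approximated within some larger constant, which would give learners an attainable size guarantee.

## A Proofs of Lemmas and Theorems

**Proof of Lemma 2.2.** (1) After a reset, each atom is true, false, or equivalent to an atom about the old valuation with no larger constant.

(2) On the line starting at $u$, an atom $x_i\sim c$ changes its value only at time $c-u_i$. Comparing $c-u_i$ with $c'-u_j$ amounts to comparing $u_j-u_i$ with $c'-c$, so the band determines the order of these times. Time $0$ is one of them, since $u$ has a zero entry. The band therefore determines the sequence of regions.

(3) Let $v,v'$ lie in one region. By (1) and (2), each annotated word read from $v$ has a counterpart from $v'$ with the same letters, resets and regions. Acceptance from a location depends only on these data. For the last claim, note that $\mathcal L_r(l,v)$ and $t$ determine $\mathcal L_r(l,v+t)$. ∎

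**Proof of Lemma 3.2.** *Lower bound.* Let $\mathcal B$ have constants at most $M$ and the reset-clocked language of $\mathcal A$. For a useful pair $(l,\rho)$, take a word leading $\mathcal A$ to $(l,v)$ with $v\in\rho$. This word extends to an accepted word, so $\mathcal B$ performs the same resets on it. Thus $\mathcal B$ reaches some $(p,v)$ with $\mathcal L_r(p,v)=\mathcal L_r(l,v)$. In particular, $p$ is accepting if and only if $l$ is.

Suppose that $(l,\rho)$ and $(l',\rho')$, with $\rho\le\rho'$, give the same $p$. By Lemma 2.2(3), the first pair covers the second. Any two regions of a band are comparable, so distinct maximal classes in one band give distinct locations. Hence $\mathcal B$ has at least $N_M$ locations.

*Upper bound.* Take $\max n_\beta^+$ accepting and $\max n_\beta^-$ non-accepting locations. In each band, name the maximal classes by distinct locations of the right kind, and fix a representative of each class. Start at the name of a class covering the initial pair.

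Let $p$ name a class with representative $(l,\rho_0)$. Consider a region $\rho\ge\rho_0$ and a transition $(l,\sigma,\phi,R,l')$ enabled in $\rho$. If $l'$ has nonempty language in $\rho[R]$, then $(l',\rho[R])$ is useful by Lemma 2.2. In that case add the transition $(p,\sigma,\rho,R,p')$, where $p'$ names a class covering $(l',\rho[R])$.

The result is deterministic. By induction on the length of words, $\mathcal L_r(p,v)=\mathcal L_r(l,v)$ whenever the region of $v$ is at least $\rho_0$. Applying this to the initial state proves the claim. ∎

**Proof of Theorem 3.3.** We express "$N_M\le n$" in $(\mathbb R,\mathbb Z,+,<)$ with $M$ as a free variable. Lying in the same $M$-band or $M$-region is definable by quantifying over the integers $c\le M$. The states in which runs end are definable by (F2). The sets $\{v:\mathcal L(l,v)\ne\emptyset\}$ and $\{v:\mathcal L_r(l,v)=\mathcal L_r(l',v)\}$ are unions of $K$-regions, computable by the region construction.

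Represent useful pairs by states that witness them. Then $(l,v)$ covers $(l',v')$ exactly if some $v+t$ lies in the $M$-region of $v'$ and $\mathcal L_r(l,v')=\mathcal L_r(l',v')$. So covering, maximality and each fixed bound on the numbers $n_\beta^\pm$ are definable.

By (F2), we can find the least $n$ such that $N_M\le n$ for some $M\ge K$. We then search for such an $M$ and apply the construction of Lemma 3.2. ∎

**Proof of Lemma 4.3.** Fix a deterministic Turing machine whose halting problem on unary inputs is undecidable. Its one-way tape begins with an end marker that the head never passes. Let $\Lambda$ contain the tape symbols, the pairs of a state and a tape symbol, a separator $\#$, and a halting symbol $\mathsf h$. It also contains two *fresh* symbols $\mathtt 1$ and $\square$, which stand for the input letter and the blank in the first configuration only. Let $\kappa$ be the end marker paired with the initial state.

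For $m\ge2$ and $d\ge m+2$, define a sequence $z=z_{m,d}$ by
$$z(0)\cdots z(d)=\#\,\kappa\,\mathtt 1^{m-1}\,\square^{d-m-1}\,\#,$$
$$z(t+d)=\varphi\big(z(t-1),z(t),z(t+1)\big)\qquad(t\ge1).\tag{$*$}$$
Here $\varphi:\Lambda^3\to\Lambda$ is the usual local update rule. It copies $\#$, never outputs a fresh symbol, writes $\mathsf h$ for a head in the halting state, and drops a head that moves onto $\#$. If the machine halts on the input of length $m-1$, then $\mathsf h$ occurs in $z_{m,d}$ for all large $d$. Otherwise it occurs in no $z_{m,d}$.

Put ${\vdash}=(\#,\kappa,\mathtt 1,\mathrm{odd})$ and $\diamond=(\square,\#,\varphi(\#,\kappa,\mathtt 1),\mathrm{odd})$. A *window* is a tuple $(y_1,y_2,y_3,\pi)\in\Lambda^3\times\{\mathrm{even},\mathrm{odd}\}$ such that

- $y_2=\mathtt 1$ implies $y_3\in\{\mathtt 1,\square\}$;
- $y_2=\square$ implies $y_3\in\{\square,\#\}$;
- if $(y_1,y_2)=(\square,\#)$, then the tuple is $\diamond$.

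Its *centre* is $y_2$. Let $\Gamma$ consist of the windows and a letter $\mathsf{end}$. The rest of the system is as follows.

- $J$ consists of the windows with $(y_2,y_3)=(\mathtt 1,\square)$.
- $H$ relates a window $(y_1,y_2,y_3,\pi)$ to each window of opposite parity that begins with $y_2,y_3$. It also relates $\mathsf{end}$, and each window with centre $\mathsf h$, to $\mathsf{end}$.
- $V$ relates every letter to itself and to $\mathsf{end}$. It also relates $(y_1,y_2,y_3,\pi)$ to each window with centre $\varphi(y_1,y_2,y_3)$.

Suppose that the machine halts. Choose an odd $d$ and an index $N$ with $z_{m,d}(N)=\mathsf h$. For $t\le N$, let $g(t)$ consist of $z(t-1),z(t),z(t+1)$ and the parity of $t$. For $t>N$, let $g(t)=\mathsf{end}$. The letter $\diamond$ occurs only at $d$, so $(*)$ shows that $g$ is an $m$-solution.

Conversely, let $g$ be an $m$-solution. Parities alternate and $g$ is eventually constant. So for some $N$, the letters $g(1),\dots,g(N)$ are windows and all later letters are $\mathsf{end}$. These windows spell a sequence $z(0),\dots,z(N+1)$ that begins with $\#\kappa\mathtt 1$ and has $z(N)=\mathsf h$.

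The window conditions force $z(0)\cdots z(d)=\#\kappa\mathtt 1^{m'-1}\square^{d-m'-1}\#$ for some $m'\ge2$ and $m'+2\le d<N$. They also force $g(d)=\diamond$. Hence $d$ is odd and $(*)$ holds for $t=1$. For $2\le t\le N-d$, the windows $g(t)$ and $g(t+d)$ differ in parity, so (S3) gives $(*)$.

In particular, none of $z(d+1),\dots,z(N)$ is fresh, so $g(m)\in J$ forces $m'=m$. Thus $z$ agrees with $z_{m,d}$ up to index $N$, and the machine halts. ∎

**Proof of Lemma 4.5.** (1) Take a word leading $\mathcal A(G)$ to $(q,0)$ and $\mathcal B$ to valuation $v$. Extend it by the edge with delay $t$, and then go round the cycle of $q'$ repeatedly. All these words are accepted, so $\mathcal B$ has runs on them. No time passes on the cycle, so the valuation can change only by acquiring more zero entries. It stabilizes at some $(v+t)[R]$, and one more round shows that $q'$ is held there.

(2) For each pair $(q,v)$ in the sum and each $j<w(q)$, choose a witnessing word and record the location of $\mathcal B$ that it reaches. Suppose that the triples $(q,j,v)$ and $(q',j',v+\delta)$, with $\delta\ge0$, give the same location $p$. Let $\sigma$ label the cycle transition leaving $(q',j')$. Then $(\sigma,0)$ is accepted from $(p,v+\delta)$, so $(\sigma,\delta)$ is accepted from $(p,v)$. Hence $\mathcal A(G)$ accepts $(\sigma,\delta)$ from $(q,j)$. Since $\sigma$ labels only one transition, $(q,j)=(q',j')$ and $\delta=0$. So distinct triples give distinct locations.

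(3) For $t,t'>M$, the valuations $te_i$ and $t'e_i$ satisfy the same guards. A location therefore accepts the same words $(\sigma,0)$ at both. As in (2), distinct pairs $(q,j)$ need distinct locations. ∎

**Proof of Lemma 4.6.** Every $\mathsf{pos}$ node weighs at least $2sr$. By Lemma 4.5(2), each line carries at most one pair $(\mathsf{pos}_\tau,v)$. By the edge from $\mathsf{init}$, the node $\mathsf{pos}_0$ is held at $0$.

Suppose that $\mathsf{pos}_\tau$ is held at a base $v$. It has $2^k-1$ distinct $\mathsf{pos}$ successors, each held at some $(v+1)[R]$. Here $R\ne\emptyset$, because $v+1$ is on the line of $v$. So these successors occupy the children of $v$ bijectively.

Every nonzero base $u$ is a child of the smaller base with entries $\max(u_i-1,0)$. By induction, every base $v$ holds exactly one node $\mathsf{pos}_{\theta(v)}$, and so no other valuation holds any. Moreover,
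$$\theta\text{ maps the children of }v\text{ bijectively onto the capped children of }\theta(v).\tag{$**$}$$

As $\theta(0)=0$, the map $\theta$ permutes the set $D=\{0,1\}^k\setminus\{(1,\dots,1)\}$ of children of $0$. For $u,u'\in D$, the vector $u'$ is a child of $u$ exactly if their supports are disjoint, and the same holds for capped children. So $\theta$ preserves disjointness and, being a permutation of a finite set, is an automorphism of this relation.

A nonzero $u\in D$ with $j$ ones is disjoint from exactly $2^{k-j}$ elements of $D$. Hence $\theta$ permutes the unit vectors. Rename the clocks so that $\theta(e_i)=e_i$ for all $i$.

If a base $u$ has $u_i=0$, then $e_i$ is a child of $u$. By $(**)$, $e_i$ is a capped child of $\theta(u)$, so $\theta(u)_i=0$. Thus the zero set of $\theta(u)$ contains that of $u$. As $u$ ranges over the children of a base $v$, both zero sets range bijectively over the nonempty sets of clocks. Comparing the sums of their sizes shows that they are equal.

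A capped child of $\theta(v)$ is determined by its zero set. So $\theta(v)=\mathrm{cap}(v)$ implies $\theta(u)=\mathrm{cap}(u)$ for every child $u$ of $v$. The lemma follows by induction from $v=0$. ∎

**Proof of Lemma 4.7.** Rename the clocks as in Lemma 4.6. By Lemma 4.5(2), the weight on each line is less than $4sr$.

*Leaves and anchor.* Neither a leaf nor $\mathsf{anchor}$ fits beside $\mathsf{pos}_0$ at $0$. So if a node held at $te_i$ has an edge of delay 0 to one of them, that target is held at $te_i$ too.

In particular, $\mathsf{anchor}$ is held at $e_1$ and $e_2$. Counting these two occurrences and the $\mathsf{pos}$ nodes, the line of every base already carries weight at least $3sr$. Hence $\mathsf{anchor}$ is held nowhere else.

*Light nodes.* Let $q$ be held at $v$. By Lemma 4.5(1), an edge of delay 1 from $q$

- to $\mathsf{pos}_{e_i}$ forces $v_i=0$;
- to $\mathsf{pos}_{2e_2}$ forces $v_2\ge1$;
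- to $\mathsf{anchor}$ forces $v_1=0$ or $v_2=0$.

So $\mathsf{eq}$ and $\mathsf{ver}$ are held only at positive multiples of $e_2$. The nodes $\mathsf{mark}$ and $\mathsf{test}_{a,b}$ are held only at multiples of $e_1$ or $e_2$. These multiples are positive, because no leaf is held at $0$.

*Letters.* Let $i\in\{1,2\}$ and $t\ge2$. The valuation $te_i$ holds $\mathsf{pos}_{2e_i}$, of weight $3sr$, and all the leaves $\mathsf{leaf}_{3-i,a}$. It cannot hold all $s$ leaves. Choose $\chi_i(t)\in\Gamma$ such that $\mathsf{leaf}_{i,\chi_i(t)}$ is not held there. By Lemma 4.5(3), the same choice works for all large $t$, and we make it so.

Suppose that $q$ is held at $ye_2$ with $y\ge0$, and that an edge from $q$ to $\mathsf{test}_{a,b}$ permits the integer delay $t\ge2$. Then $\mathsf{test}_{a,b}$ and both its leaves are held at $te_1$ or at $(t+y)e_2$. Therefore
$$\big(\chi_1(t),\chi_2(t+y)\big)\ne(a,b).\tag{$\dagger$}$$

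*The solution.* Put $g(t)=\chi_2(t+1)$ for $t\ge1$. This sequence is eventually constant. The node $\mathsf{eq}$ is held at $e_2$, so $(\dagger)$ gives $\chi_1(t)=g(t)$ for $t\ge2$. The node $\mathsf{init}$ is held at $0$, so $(\dagger)$ gives (S1) and (S2).

Finally, let $g(d)=\diamond$ with $d\ge2$. The edge from $\mathsf{init}$ with delay $d$ shows that $\mathsf{mark}$ is held at $de_1$ or $de_2$. The first is impossible, since $\chi_1(d)=\diamond$. So $\mathsf{ver}$ is held at $(d+1)e_2$. Now $(\dagger)$ gives $(g(t),g(t+d))\in V$ for all $t\ge2$, which is (S3). ∎

**Proof of Lemma 4.8.** Let $g$ be an $m$-solution. Choose an integer $M\ge m+1$ such that $g$ is constant from $M-1$ on. Its final value is not $\diamond$, since $(\diamond,\diamond)\notin H$.

Call a real number *tame* if it is an integer or exceeds $M$. For tame $t\ge2$, put
$$\chi_1(t)=g(\min(t,M)),\qquad \chi_2(t)=g(\min(t,M)-1).$$
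For integer $t$, these are $g(t)$ and $g(t-1)$. Let $Y=\{1\}\cup\{d+1:d\ge2,\ g(d)=\diamond\}$.

*Placement.* For each valuation $v$ with a zero entry, define a set $S(v)$ of heavy nodes.

- If all entries of $v$ are tame, $S(v)$ contains $\mathsf{pos}_{\mathrm{cap}(v)}$. It also contains $\mathsf{anchor}$ if $v\in\{e_1,e_2\}$, and all leaves except $\mathsf{leaf}_{i,\chi_i(t)}$ if $v=te_i$ with $i\le2$ and $t\ge2$.
- If $v=te_1$ and $t>2$ is not tame, $S(v)$ consists of all leaves.
- Otherwise $S(v)$ is empty.

The set $S(v)$ depends only on the $M$-box of $v$, and its weight is at most $(4s-1)r$. We *permit*

- a heavy node at $v$ if it is in $S(v)$;
- $\mathsf{init}$ at $0$, $\mathsf{eq}$ at $e_2$, and $\mathsf{ver}$ at $ye_2$ for $y\in Y$;
- $\mathsf{test}_{a,b}$ at $te_1$ or $te_2$, with $t\ge2$, if both its leaves are permitted there;
- $\mathsf{mark}$ at $te_1$, with $t\ge2$, if its leaf is permitted there, and at $de_2$ if $d\ge2$ and $g(d)=\diamond$.

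*Resets.* Suppose that a transition leaves a node at a permitted valuation, and let $u$ be the valuation after the delay. The following rules always lead to a valuation at which the target is permitted.

1. With delay 0, reset nothing.
2. With delay 1 into $\mathsf{pos}_\tau$, reset the zero set of $\tau$.
3. Into $\mathsf{eq}$ or $\mathsf{ver}$, reset all clocks but $x_2$.
4. With delay 1 into $\mathsf{anchor}$, reset all clocks but $x_2$ if $u_2=1$, and all but $x_1$ otherwise.
5. Into $\mathsf{test}_{a,b}$ or $\mathsf{mark}$, reset all clocks but $x_1$ if the target is permitted at $u_1e_1$, and all but $x_2$ otherwise.

For rules 1–4 this follows directly from the definitions. In particular, rule 3 sends $\mathsf{mark}$ at $te_1$ to $\mathsf{ver}$ at $e_2$, and $\mathsf{mark}$ at $de_2$ to $\mathsf{ver}$ at $(d+1)e_2$.

In rule 5, the source is at $ye_2$ for some integer $y\ge0$, and the delay is $t=u_1\ge2$. Suppose that the target is not permitted at $te_1$. Then $t$ is tame.

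If the target is $\mathsf{mark}$, then $y=0$ and $\chi_1(t)=\diamond$. So $t$ is an integer with $g(t)=\diamond$, and $\mathsf{mark}$ is permitted at $te_2$.

If the target is $\mathsf{test}_{a,b}$, then $\chi_1(t)=a$, and we need $\chi_2(t+y)\ne b$. Both functions are constant above $M$, so we may assume that $t$ is an integer. Then $(\chi_1(t),\chi_2(t+y))=(g(t),g(t+y-1))$. This pair differs from $(a,b)$

- by (S1) and (S2), if the source is $\mathsf{init}$;
- because $a\ne b$, if the source is $\mathsf{eq}$;
- by reflexivity of $V$, if the source is $\mathsf{ver}$ and $y=1$;
- by (S3), if the source is $\mathsf{ver}$ and $y>1$.

*The automaton.* Take one location for each light node and $(4s-1)r$ shared locations, all accepting. For each $M$-box of valuations $v$ with a zero entry, fix an injection of the pairs $(q,j)$ with $q\in S(v)$ into the shared locations. We simulate $\mathcal A(G)$ using these names and the reset rules above.

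Every permitted valuation has a zero entry. So at the next event, with valuation $u$, the elapsed delay is $\min_i u_i$. The $(M+1)$-box of $u$ therefore determines which edges permit this delay.

Heavy nodes have only transitions of delay 0 or 1. For these delays, the $(M+1)$-box of $u$ also determines the $M$-box of the previous valuation, and hence the pair $(q,j)$ that a shared location stands for. For other delays, shared locations have no transitions.

Given the location and the letter, the reset set and the new location also depend only on the $(M+1)$-box of $u$. Using these boxes as guards gives a $k$-DTA without diagonal atoms. It has a run on a word exactly if $\mathcal A(G)$ does. ∎

**Proof of Corollary 4.9.** Fix $r$ so large that
$$\alpha\big((4s-1)r+s^2/4+4\big)+\alpha'<4sr.$$
Add unused clocks to the automaton of Theorem 4.1 to make it a $k$-DTA. A near-optimal automaton for its language has fewer than $4sr$ locations if and only if $m\in\mathit{Halt}$. This proves (1).

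An algorithm for (2), followed by Theorem 3.3, would solve (1). So would an algorithm for (3): enumerate the automata within the bound by increasing number of locations, and test equivalence by (F1). Finally, the powerful teacher can be simulated from the target by (F1), so a learner would also solve (1). ∎

**Proof of Theorem 5.1.** Among the 1-DTA for $\mathcal L$ with $n$ locations, choose $\mathcal B$ whose largest constant $M$ is least. Call a state *reachable* if it is reached by a word followed by a delay. Call $(p,x)$ *steady* if $\mathcal L(p,x+t)=\mathcal L(p,x)$ for all $t\ge0$.

If $(p,x)$ is reachable and $t>K$, then $(p,x+t)$ is steady, because the given automaton cannot distinguish delays above $K$. So the set $X_p$ of those $x$ for which $(p,x)$ is reachable and not steady has diameter at most $K$. It meets at most $K+1$ of the intervals $(a,a+1)$ with $a\in\mathbb N$.

Suppose that $M>n(K+1)$. Then some interval $(a,a+1)$ with $a<M$ meets no $X_p$. Let $\psi(x)=x$ for $x\le a$ and $\psi(x)=x+1$ for $x>a$. Replace every guard of $\mathcal B$ by its preimage under $\psi$. This gives a 1-DTA $\mathcal B'$ with constants at most $M-1$.

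We claim that $\mathcal L_{\mathcal B'}(p,x)=\mathcal L_{\mathcal B}(p,\psi(x))$ whenever $(p,\psi(x))$ is reachable in $\mathcal B$. First, for every $t\ge0$,
$$\mathcal L_{\mathcal B}(p,\psi(x)+t)=\mathcal L_{\mathcal B}(p,\psi(x+t)).$$
Indeed, the two clock values coincide unless $x\le a<x+t$. In that case $(p,y)$ is reachable, and hence steady, for every $y\in(a,a+1)$. So $\mathcal L_{\mathcal B}(p,y)$ is the same for all $y>a$.

Next, $\mathcal B'$ at $(p,x+t)$ takes the same transition as $\mathcal B$ at the reachable state $(p,\psi(x+t))$. The resulting clock values are again related by $\psi$, since $\psi(0)=0$. The claim follows by induction on the length of words.

Thus $\mathcal B'$ recognizes $\mathcal L$, contradicting the choice of $M$. For each number of locations, only finitely many candidates now need to be checked, and (F1) tests each of them. ∎

**Proof of Theorem 5.2.** *Lower bound.* Let $\mathcal B$ recognize $\mathcal L$, and fix a strongly connected component of the zero-time graph. Among the states in which runs of $\mathcal B$ end and whose languages lie in this component, choose one with the most zero clocks. Every residual in the component is reached from it by a word of duration zero, and by our choice this word leaves the valuation unchanged. So these residuals need distinct locations.

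The same holds for the initial cluster, where the valuation is $0$. A location is accepting exactly if its residual contains the empty word, so $\mathcal B$ has at least $n^++n^-$ locations.

*Computability.* Let $\mathcal L$ be given by $\mathcal A$, with $k$ clocks and constants at most $K$. For a valuation $u$, consider the pairs $(l,R)$ with $\mathcal L(l,u[R])\ne\emptyset$, and identify pairs with equal languages. The zero-delay transitions turn these classes into a finite graph.

By the region construction for the product of $\mathcal A$ with itself, this graph is computable and depends only on the $K$-region $\rho$ of $u$. Call it $Z_\rho$. If a run ends in $(l,u)$ with nonempty language, the part of the zero-time graph reachable from $\mathcal L(l,u)$ is isomorphic to the part of $Z_\rho$ reachable from $(l,\emptyset)$. Hence $n^+$ and $n^-$ are finite and computable.

*Upper bound.* An *instant* is a maximal sequence of events occurring at the same time. We use $k+1$ working clocks, one clock that is never reset, and one flag clock for each *mode* $(\rho,C,\pi)$. Here $C$ is a strongly connected component of $Z_\rho$ with at most $n^+$ accepting and $n^-$ non-accepting vertices. The map $\pi$ assigns a working clock to each of $1,\dots,k$ and to an extra index $\mathit{now}$. In each such component, name the vertices by distinct locations of the right kind, out of $n^++n^-$ locations.

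At time 0, the location names a residual in the initial cluster and nothing is reset. After each event of a later instant, we maintain the following for the current mode $(\rho,C,\pi)$.

- The clocks $\pi(1),\dots,\pi(k)$ hold some $u\in\rho$, and $\pi(\mathit{now})$ holds 0.
- The location names a vertex of $C$ whose language at $u$ is the current residual.
- The flags reset in this instant are those of the modes used in it, and these modes share $\rho$ and $\pi$.

Diagonal guards recover the current mode. The last instant was at time 0 exactly if every flag equals the clock that is never reset. Otherwise, the flags of the last instant are those of least value. Their components form a chain in $Z_\rho$, and the current component is the last of the chain. The least flag value also shows whether time has passed.

On an event with delay 0, follow the corresponding edge of $Z_\rho$ and reset the flag of the resulting mode.

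On an event with delay $t>0$, take a representative $(l,R)$ of the current vertex, with $u=0$ if the last instant was at time 0. The entries of $u'=u[R]+t$ are the current values of at most $k$ working clocks, so guards can read its region $\rho'$. Reset another working clock to serve as $\mathit{now}$. Take the transition of $\mathcal A$ from $(l,u')$, enter the corresponding vertex of $Z_{\rho'}$, and reset the flag of the new mode.

In either case, omit the transition if the new language is empty. Otherwise it is a residual of $\mathcal L$, so its component respects the bounds $n^\pm$ and the required mode exists. The invariant shows that this automaton recognizes $\mathcal L$. ∎
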